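# A SHORT CONVERGENCE PROOF FOR A SUBGRADIENT METHOD IN CONTACT TOPOLOGY OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Petersson and Patriksson maximize the stiffness of a discretized sheet in unilateral contact by a projected subgradient method with step lengths $1/(a+bk)$. Their main theorem concerns a solvable problem and assumes bounded subgradients. It states that the displacements converge to an optimal displacement, and that the simple averages of the tentative designs approach the set of optimal designs.

We give a short, self-contained proof in which both conclusions follow from one scalar estimate, applied twice. The proof uses no optimality conditions, no formula for the projection, no minimax theorem and no earlier convergence theorem. It holds for any closed convex set of displacements and any compact convex set of nonnegative designs, provided that the displacement problem has a solution. We also show that the subgradients are then automatically bounded.

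**Key words:** optimum sheet; unilateral contact; saddle point; subgradient optimization; averaging

## 1 INTRODUCTION

In this paper we simplify the proof of the main result of Petersson and Patriksson [1], their Theorem 4.3. The result belongs to a line of work on recovering solutions by averaging. We first review that work and the techniques of proof on which we draw.

### 1.1 Recovery of solutions by averaging

Stiffness maximization of a discretized sheet is a saddle problem which is convex in the displacements and linear in the design. Reference 1 eliminates the design and minimizes the resulting nondifferentiable function. Each iteration produces a tentative design. These designs need not approach optimality, but their averages do.

The idea comes from Lagrangean relaxation of linear programs. Shor [2] weighted the subproblem solutions by the step lengths, and Larsson and Liu [3] used equal weights together with harmonic step lengths. More general weights were treated by Sherali and Choi [4] and, for convex programs, by Gustavsson, Patriksson and Strömberg [5]. Anstreicher and Wolsey [6] give a concise account of the linear case. Closest to the present setting, Larsson, Patriksson and Strömberg [7] treat weighted averages for general convex-concave saddle problems.

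### 1.2 Techniques of proof

The proof in Reference 1 imports the convergence of the displacements from Shepilov [8]. It then treats the two saddle inequalities separately. One requires a limit argument for quadratic forms. The other is verified through the Karush–Kuhn–Tucker conditions, which takes an explicit projection formula, two limit lemmas (one taken from Reference 3), the construction of contact forces and a subsequence argument for complementarity. The other treatments of equal weights and harmonic steps known to us, in the absence of strong convexity, also need a separate theorem on the iterates, followed by a verification of optimality conditions.

Shorter arguments work with function values only, and sum the standard distance inequality for an arbitrary comparison point. See Nedić and Ozdaglar [9] or, for a recent example, Proposition 6 of Reference 10. In these arguments the weights are proportional to the step lengths, so that the sum telescopes. For equal weights, the corresponding estimate is Zinkevich's regret bound [11]. After $l$ iterations, its leading term is a squared diameter divided by $2l\alpha_l$, where $\alpha_l$ is the step length. For harmonic steps this term does not tend to zero. Strong convexity removes the obstacle [12], but it is not available when design volumes may vanish.

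We end this subsection with the idea of the new proof. We keep the negative term that the regret bound discards. What remains is essentially the difference between a sequence of squared distances and its own running mean. This difference tends to zero whenever the distances converge. Comparison with an optimal displacement therefore yields the convergence of the iterates. After that, the distances to *every* admissible point converge, and the same estimate yields both saddle inequalities at once.

The ingredients are classical:

- Adding a tail sum to make the squared distances monotone is the quasi-Fejér device of Ermol'ev [13]; see also Reference 14.
- The summation by parts is that of Kronecker's lemma. Its vector form is the lemma which Reference 1 takes from Reference 3.
- Obtaining a saddle point from a regret bound against best responses goes back at least to Freund and Schapire [15].

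Our contribution is to combine them so that a single lemma carries the whole theorem.

### 1.3 Preview

Section 2 states the problem and the algorithm. Sections 3 and 4 contain the complete proof. Section 5, which that proof does not use, removes the boundedness assumption and treats other weights.

## 2 FORMULATION OF THE PROBLEM AND THE ALGORITHM

### 2.1 The saddle problem

Let $K_1,\dots,K_m$ be symmetric positive semidefinite $n\times n$ matrices, and let $f\in\Re^n$. The potential energy of the displacement $u$ under the design $h$ is

$$\Pi(u,h)=\tfrac12u^TK(h)u-f^Tu,\qquad K(h)=\sum_{i=1}^m h_iK_i .$$

Let $\mathcal U\subset\Re^n$ be nonempty, closed and convex, and let $\mathcal H\subset\Re^m_+$ be nonempty, compact and convex. A pair $(u^*,h^*)\in\mathcal U\times\mathcal H$ is a *saddle point* if

$$\Pi(u^*,h)\le\Pi(u^*,h^*)\le\Pi(u,h^*),\qquad\forall(u,h)\in\mathcal U\times\mathcal H .$$

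Define

$$\psi(u)=\max_{h\in\mathcal H}\Pi(u,h),\qquad \varphi(h)=\inf_{u\in\mathcal U}\Pi(u,h).$$

The function $\psi$ is finite and convex on $\Re^n$, and hence continuous. We denote by $\mathcal U^*$ the set of minimizers of $\psi$ on $\mathcal U$, and by $\mathcal H^*$ the set of maximizers of $\varphi$ on $\mathcal H$.

*Throughout the paper, $\mathcal U^*$ is assumed to be nonempty.* This is part of the setting of Reference 1, where

$$\mathcal U=\{u\mid Cu\le g\},\qquad \mathcal H=\{h\mid 1^Th=V,\ \underline h\le h\le\overline h\},$$

with $\underline h\ge0$ and $1^T\underline h<V\le1^T\overline h$, and where $K(h)$ is positive definite for $h>0$. It is also easy to check there when $\overline h>0$. Indeed, $\mathcal H$ then contains a point $\hat h=\underline h+t(\overline h-\underline h)>0$ with $0<t\le1$, so $\psi\ge\Pi(\cdot,\hat h)$ is coercive.

### 2.2 The algorithm

Fix $a\ge0$, $b>0$ and $u^1\in\mathcal U$. For $k=1,2,\dots$, let

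$$h^k\in\arg\max_{h\in\mathcal H}\Pi(u^k,h),\qquad \xi^k=K(h^k)u^k-f, \tag{1}$$

$$u^{k+1}=P_{\mathcal U}(u^k-\alpha_k\xi^k),\qquad \alpha_k=\frac1{a+bk}, \tag{2}$$

where $P_{\mathcal U}$ is the Euclidean projection onto $\mathcal U$. The averaged designs are

$$h(l)=\frac1l\sum_{k=1}^l h^k\in\mathcal H,\qquad l=1,2,\dots \tag{3}$$

This is the method of Reference 1. The maximizer in (1) may be chosen arbitrarily.

## 3 CONVERGENCE OF THE DISPLACEMENTS

### 3.1 The basic estimate

The vector $\xi^k$ is the gradient at $u^k$ of the convex function $\Pi(\cdot,h^k)$, and $\Pi(u^k,h^k)=\psi(u^k)$. Hence $(\xi^k)^T(u^k-u)\ge\psi(u^k)-\Pi(u,h^k)$. Since the projection does not increase the distance to any $u\in\mathcal U$,

$$\begin{aligned}\|u^{k+1}-u\|^2&\le\|u^k-u-\alpha_k\xi^k\|^2\\&\le\|u^k-u\|^2-2\alpha_k\,[\psi(u^k)-\Pi(u,h^k)]+\alpha_k^2\|\xi^k\|^2 .\end{aligned} \tag{4}$$

Suppose that $\{\xi^k\}$ is bounded, and define

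$$e_k(u)=\tfrac12\|u^k-u\|^2+\tfrac12\sum_{j=k}^\infty\alpha_j^2\|\xi^j\|^2 .$$

As $\sum_j\alpha_j^2<\infty$, the second term is finite and tends to zero. Inequality (4) becomes

$$\alpha_k\,[\psi(u^k)-\Pi(u,h^k)]\le e_k(u)-e_{k+1}(u),\qquad\forall u\in\mathcal U. \tag{5}$$

**Lemma 3.1** *Let $\{\xi^k\}$ be bounded, and let $u\in\mathcal U$ be such that $\{e_k(u)\}$ converges. Then,*

$$\liminf_{k\to\infty}\psi(u^k)\le\liminf_{l\to\infty}\Pi(u,h(l)).$$

**Proof** Write $e_k=e_k(u)$. Multiply (5) by $a+bk$ and average over $k=1,\dots,l$. Since $\Pi$ is affine in $h$ and $\sum_{k=1}^l k(e_k-e_{k+1})=\sum_{k=1}^l e_k-le_{l+1}$, we obtain

$$\frac1l\sum_{k=1}^l\psi(u^k)-\Pi(u,h(l))\le\frac al\,(e_1-e_{l+1})+b\left(\frac1l\sum_{k=1}^l e_k-e_{l+1}\right). \tag{6}$$

The right-hand side tends to zero, because a convergent sequence and its running means have the same limit. The lower limit of the means of $\psi(u^k)$ is at least $\liminf_k\psi(u^k)$, and the result follows. ■

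### 3.2 Convergence result

We first apply the lemma at an optimal displacement.

**Theorem 3.1 (Convergence of the displacements)** *Let $\{u^k\}$ be generated by (1), (2), and let $\{\xi^k\}$ be bounded. Then, $\{u^k\}$ converges to a point $u^*\in\mathcal U^*$.*

**Proof** Let $\bar u\in\mathcal U^*$. Then $\Pi(\bar u,h)\le\psi(\bar u)\le\psi(u^k)$ for all $h\in\mathcal H$ and all $k$. By (5), the nonnegative sequence $\{e_k(\bar u)\}$ is nonincreasing. Hence $\{u^k\}$ is bounded, and Lemma 3.1 gives $\liminf_k\psi(u^k)\le\psi(\bar u)$.

By the continuity of $\psi$, some subsequence of $\{u^k\}$ therefore converges to a point $u^*\in\mathcal U^*$. Taking $\bar u=u^*$ above shows that $\{e_k(u^*)\}$ is nonincreasing. It tends to zero along the subsequence, so it tends to zero, and $u^k\to u^*$. ■

## 4 CONVERGENCE OF THE DESIGNS

We next apply the lemma at an arbitrary admissible displacement. The following result contains Theorem 4.3 of Reference 1.

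**Theorem 4.1 (Convergence of displacements and designs)** *Let $\{u^k\}$ and $\{h(l)\}$ be generated by (1)–(3), and let $\{\xi^k\}$ be bounded. Then,*

$$u^k\to u^*\in\mathcal U^*\qquad\text{and}\qquad\inf_{h\in\mathcal H^*}\|h(l)-h\|\to0 .$$

*Moreover, $(u^*,h^\infty)$ is a saddle point for every accumulation point $h^\infty$ of $\{h(l)\}$.*

**Proof** By Theorem 3.1, $u^k\to u^*\in\mathcal U^*$. Hence $\{e_k(u)\}$ converges for *every* $u\in\mathcal U$, and Lemma 3.1 gives the second inequality in

$$\Pi(u^*,h)\le\psi(u^*)\le\Pi(u,h^\infty),\qquad\forall(u,h)\in\mathcal U\times\mathcal H. \tag{7}$$

The first holds by the definition of $\psi$. The choice $(u,h)=(u^*,h^\infty)$ shows that $\psi(u^*)=\Pi(u^*,h^\infty)$, so (7) states that $(u^*,h^\infty)$ is a saddle point.

Further, (7) yields $\varphi(h)\le\psi(u^*)\le\varphi(h^\infty)$ for all $h\in\mathcal H$, that is, $h^\infty\in\mathcal H^*$. The sequence $\{h(l)\}$ lies in the compact set $\mathcal H$ and has all its accumulation points in $\mathcal H^*$. Its distance to $\mathcal H^*$ therefore tends to zero. ■

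We remark that the existence of a saddle point and the equality $\min_{\mathcal U}\psi=\max_{\mathcal H}\varphi$ are conclusions here. An admissible pair $(u,h)$ is a saddle point exactly when $\psi(u)=\varphi(h)$. Thus $\mathcal U^*\times\mathcal H^*$ is the set of saddle points, in agreement with the notation of Reference 1.

## 5 RELAXATION OF THE ASSUMPTIONS

### 5.1 Boundedness of the subgradients

Reference 1 secures bounded subgradients by taking sufficiently short steps. No such restriction is needed. The proof is a standard product estimate; cf. Robbins and Siegmund [16].

**Theorem 5.1 (Automatic boundedness)** *In the setting of Section 2, the sequence $\{\xi^k\}$ is bounded for all $a\ge0$, $b>0$ and $u^1\in\mathcal U$. The boundedness assumption can therefore be deleted from Theorems 3.1 and 4.1.*

**Proof** Let $\bar u\in\mathcal U^*$, and put

$$\rho_k=1+\|u^k-\bar u\|^2,\qquad c=\max_{h\in\mathcal H}\left\{\|K(h)\|^2+\|K(h)\bar u-f\|^2\right\}.$$

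Since $\xi^k=K(h^k)(u^k-\bar u)+(K(h^k)\bar u-f)$, the Cauchy–Schwarz inequality gives $\|\xi^k\|^2\le c\rho_k$. Inequality (4) was derived without any boundedness assumption, and its bracket is nonnegative for $u=\bar u$. Hence $\rho_{k+1}\le(1+c\alpha_k^2)\rho_k$, and

$$\|\xi^k\|^2\le c\rho_1\exp\Big(c\sum_{j=1}^\infty\alpha_j^2\Big),\qquad\forall k. \qquad ■$$

The bound can be very large, and the early iterates of a subgradient method can indeed grow exponentially [12]. Short initial steps thus remain advisable in floating point arithmetic.

### 5.2 Other weights and saddle functions

The same proof covers weighted averages of the kind studied in References 2, 4, 5 and 7.

**Theorem 5.2 (Weighted averages)** *Let $\Pi$ be any continuous function on $\Re^n\times\mathcal H$ which is convex in $u$ and concave in $h$, and for which $\mathcal U^*$ is nonempty. In (1), let $\xi^k$ be a subgradient of $\Pi(\cdot,h^k)$ at $u^k$, and assume that $\{\xi^k\}$ is bounded. In (2), let $\alpha_k>0$ with $\sum_k\alpha_k^2<\infty$. Replace (3) by*

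$$h(l)=\frac1{W_l}\sum_{k=1}^l w_kh^k,\qquad w_k>0,\qquad W_l=\sum_{k=1}^l w_k .$$

*Assume that $W_l\to\infty$, that $s_k=w_k/\alpha_k$ is nondecreasing, and that $\{s_l/W_l\}$ is bounded. Then, the conclusions of Theorem 4.1 hold.*

**Proof** Inequality (5) holds as before, and only Lemma 3.1 needs to be checked. Let $e_k=e_k(u)$ converge, and put $s_0=0$. Multiplying (5) by $s_k$, summing, and using the concavity in $h$, we obtain

$$\frac1{W_l}\sum_{k=1}^l w_k\psi(u^k)-\Pi(u,h(l))\le\frac{s_l}{W_l}\left(\frac1{s_l}\sum_{k=1}^l(s_k-s_{k-1})e_k-e_{l+1}\right).$$

The first term in the parenthesis is a convex combination of $e_1,\dots,e_l$. If $s_l\to\infty$, it tends to $\lim_k e_k$. Otherwise, $s_l/W_l\to0$ and the parenthesis is bounded. In both cases the right-hand side tends to zero. Since $W_l\to\infty$, the lower limit of the weighted means of $\psi(u^k)$ is at least $\liminf_k\psi(u^k)$. Lemma 3.1 follows, and the proofs of Theorems 3.1 and 4.1 apply unchanged. ■

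The conditions on the weights hold for $w_k=\alpha_k$ when $\sum_k\alpha_k=\infty$. They also hold for $w_k=k^p$, $p\ge0$, with the step lengths in (2).

## 6 CONCLUSIONS

We have derived the convergence theorem of Petersson and Patriksson from the single estimate (6). Applied at an optimal displacement, it gives the convergence of the iterates. Applied at an arbitrary displacement, it gives the saddle point property of the limits.

The polyhedral form of the constraints and the quasi-orthogonality condition $CC^T=I$ of Reference 1 make the iterations cheap, but they play no part in the convergence. For a solvable sheet problem, the subgradients need not be assumed bounded.
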